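\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbH}{\mathbb H}
\newcommand{\calf}{\mathcal F}
\newcommand{\calg}{\mathcal G}
\newcommand{\cale}{\mathcal E}
\newcommand{\sfN}{\mathsf N}
\newcommand{\sfM}{\mathsf M}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{Quasi likelihood estimation in a sampled environment\\ without regularity in time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\quad
We estimate the parameter of the volatility $\sigma(X_t,\theta)$ of an It\^o process on $[0,1]$ when the environment $X$ is seen only at the sampling times and has no regularity in time. The diffusion matrix is smooth in $\theta$, identifiable with nondegenerate information, and bounded and elliptic along each path. For sampling by an independent stationary renewal process whose spacings have all moments, we prove a dichotomy. If the spacing law satisfies Cram\'er's condition, one estimator has the classical root-$n$ mixed normal limit for every progressively measurable $X$. For exogenous $X$ and zero drift, it is as efficient as if the whole path of $X$ were known. If Cram\'er's condition fails, then already in a scale model no estimator attains any prescribed rate for all continuous environments. For Poisson sampling of a stationary ergodic environment with mean spacing $h$, we also obtain the classical joint limit for drift and volatility parameters. This requires moment and identifiability conditions, but no mixing rate and no balance condition beyond $h\to0$ and $nh\to\infty$.

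\section{Introduction}

A parameter in the diffusion coefficient can be estimated at rate $\sqrt n$ from $n$ observations in a fixed time interval. Genon-Catalot and Jacod \cite{GJ93,GJ94} obtained the mixed normal limit for deterministic and random sampling, and Gobet \cite{Go01} proved local asymptotic mixed normality for elliptic diffusions. Within the quasi likelihood analysis of Yoshida \cite{Y11}, the theory was extended to the stochastic regression model
\begin{equation}\label{model}
Y_t=Y_0+\int_0^t b_s\,ds+\int_0^t\sigma(X_s,\theta^*)\,dw_s
\end{equation}
by Uchida and Yoshida \cite{UY13}, and to nonsynchronous data by Ogihara and Yoshida \cite{OY14}. The Gaussian quasi likelihood freezes the covariate $X$ at the left end of each sampling interval. Accordingly, these limit theorems ask $X$ to be as regular as an It\^o process.

The partial quasi likelihood analysis of Yoshida \cite{Y18} lets the coefficients depend on a random environment about which very little is assumed. The environment may mix slowly, and in the volatility model it need not be integrable. Its whole path, however, enters the quasi likelihood. The closing remark of \cite{Y18} suggests that an environment seen only at the sampling times could be treated under a suitable continuity condition. Environments of interest can be far rougher than a Wiener process; Gatheral et al.\ \cite{GJR} report Hurst indices near $0.1$ for volatility. How much continuity is needed?

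We show that this depends on the sampling clock, and that for many clocks none is needed. Assume that $\sigma\sigma^\star$ is smooth in $\theta$, identifiable with nondegenerate information, and bounded and elliptic along each path. Let the sampling times form an independent stationary renewal process with spacings distributed as $\tau/n$, where $\tau$ has mean one and all moments. Everything is then decided by Cram\'er's condition
\begin{equation}\label{cramer}
\limsup_{|\xi|\to\infty}\big|E[e^{i\xi\tau}]\big|<1 .
\end{equation}
Under (\ref{cramer}), we construct an estimator that has the classical limit law for \emph{every} progressively measurable $X$. The state space is arbitrary, $X$ may depend on $w$, and $\sigma$ need only be measurable in $x$. When $X$ is exogenous and $b=0$, the estimator attains the efficiency bound of a statistician who knows the entire path of $X$. It also satisfies a polynomial type large deviation inequality of every order, uniformly over environments with given bounds on the coefficients and on the identifiability index. If (\ref{cramer}) fails, or if the clock is deterministic, then in the model $\sigma^2=e^{\theta+x}$ every estimator misses every prescribed rate at a generic pair of a parameter and a continuous environment. Thus spacings uniform on $[1-\ep,1+\ep]$ give full efficiency for any $\ep\in(0,1)$, while spacings with two incommensurable values give no rate.

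A good clock does not by itself repair the Gaussian quasi maximum likelihood estimator (QMLE). We give an example with a fractional environment of index $H<1/4$ where its error is of order $n^{-2H}$. The Gaussian score has two defects. One is aliasing, which the clock removes. The other is the correlation between the weight of a residual and the movement of $X$ in the same interval. We remove it by averaging the weights over the preceding block of time.

That random sampling prevents aliasing is an idea of Shapiro and Silverman \cite{SS} in spectral analysis, and the role of (\ref{cramer}) in renewal theory is classical (Stone \cite{St}). Our estimate for renewal sums uses Gordin's martingale approximation \cite{Gor}. Randomly dilated and shifted grids are known in numerical integration (Ullrich \cite{Ul}), and block-wise weights and Le Cam's one-step correction are standard devices. To our knowledge, the dichotomy is new, as is the attainment of the efficiency bound with no assumption on the time regularity of the environment.

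We also treat the long horizon. For ergodic diffusions sampled with step $h$, the explicit quasi likelihood methods require a balance condition $nh^k\to0$ (Yoshida \cite{Y92}, Kessler \cite{Ke}, Uchida and Yoshida \cite{UY12}). Exact martingale estimating functions (Bibby and S{\o}rensen \cite{BS}) have no discretization bias, but use the transition law. Duffie and Glynn \cite{DG} observed that Poisson-type sampling of a Markov process gives exact moment conditions in terms of its generator; see also Wolff \cite{Wo} and A\"{\i}t-Sahalia and Mykland \cite{AM}. We adapt this idea to a stationary ergodic environment whose dynamics are unknown. Under Poisson sampling and moment and identifiability conditions, the resulting estimators have the classical asymptotic covariance whenever $h\to0$ and $nh\to\infty$.

Section \ref{sec2} defines the estimator and proves its properties under abstract conditions on the clock. The dichotomy for renewal clocks is the subject of Section \ref{sec3}. Section \ref{sec4} discusses equidistant clocks and the fractional example. The ergodic case is in Section \ref{sec5}.

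\section{Estimation of volatility in a sampled environment}\label{sec2}

\subsection{Model and clock}

Let $(\Omega,\calf,(\calf_t)_{t\in[0,1]},P)$ be a stochastic basis with the usual conditions, carrying a multidimensional Wiener process $w$. We consider (\ref{model}) on $[0,1]$. The processes $Y$ and $b$ are $\bbR^{\sf m}$-valued, $X$ takes values in an arbitrary measurable space, and $b$ and $X$ are progressively measurable. The drift $b$ is not observed. Time, a random scenery and $Y$ itself may be components of $X$.

The parameter space $\Theta\ni\theta^*$ is a bounded convex domain in $\bbR^{\sf p}$. The function $\sigma$ is measurable, $S=\sigma\sigma^\star$ is positive definite, and $S(x,\cdot)\in C^3(\overline\Theta)$. Write $A[B]=\Tr(AB)$ and $y^{\otimes2}=yy^\star$, and put
\[
\kappa(x)=\sup_{\theta}\Big(|S^{-1}|+\sum_{i=0}^3|\partial_\theta^iS|\Big)(x,\theta),\qquad
W=\frac12S^{-1}(\partial_\theta S)S^{-1}.
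\]
We write $S_t(\theta)=S(X_t,\theta)$, and similarly for other functions. The argument $\theta^*$ is omitted. Let $\Gamma(\theta)=\int_0^1W_t(\theta)[\partial_\theta S_t(\theta)]dt$, a symmetric ${\sf p}\times{\sf p}$ matrix, and $\Gamma=\Gamma(\theta^*)$.
\begin{description}
\item[{[A1]}] $\sup_t\kappa(X_t)+\int_0^1|b_t|^2dt<\infty$ a.s.
\item[{[A2]}] Almost surely, $\Gamma$ is positive definite and $\int_0^1|S_t(\theta)-S_t|\,dt>0$ for all $\theta\in\overline\Theta\setminus\{\theta^*\}$.
\end{description}
Our identifiability index is
\[
\chi=\inf_{\theta\ne\theta^*}|\theta-\theta^*|^{-1}\bigg(\int_0^1\Big|\int_0^t(S_s(\theta)-S_s)\,ds\Big|^2dt\bigg)^{1/2}.
\]
A function whose primitive vanishes is zero a.e. Hence [A1], [A2] and compactness give $\chi>0$ a.s. Letting $\theta\to\theta^*$, we also get $\lambda_{\min}(\Gamma)\ge c\chi^2$, where $c>0$ depends only on a bound for $\sup_t\kappa(X_t)$.

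A \emph{clock} consists, for each $n$, of random times $0\le t_0<\dots<t_\nu\le1$ and a possibly random intensity $\lambda\in[n,2n]$. It is defined on a second probability space and we work on the product, so it is independent of $\calf$. The data are $(t_j,X_{t_j},Y_{t_j})_{0\le j\le\nu}$. Let $I_j=[t_{j-1},t_j)$, $h_j=|I_j|$ and $\bar f_j=h_j^{-1}\int_{I_j}f\,dt$. For a bounded Borel function $f$ on $[0,1]$, define
\[
\sfN_nf=\frac1\lambda\sum_{j=1}^\nu f(t_{j-1}),\qquad
\sfM_nf=\frac1\lambda\sum_{j=1}^\nu\bar f_j,\qquad
\cale_n(f)=\Big|\sfN_nf-\int_0^1\!f\Big|+\Big|\sfM_nf-\int_0^1\!f\Big|.
\]
The norm of $L^q(P)$ is $\|\cdot\|_q$. The $L^2(dt)$ norm and the supremum norm of a function are $|f|_2$ and $|f|_\infty$. In the next conditions, the constants do not depend on $n$, $f$ or $B$.
\begin{description}
\item[{[B1]}] $\|\cale_n(f)\|_2\le C\big(n^{-1/2}|f|_2+n^{-1}|f|_\infty\big)$.
\item[{[B2]}] $\|\cale_n(f1_B)\|_q\le C_q|f|_\infty\big((|B|/n)^{1/2}+n^{-1}\big)$ for every $q\ge2$ and every interval $B\subset[0,1]$.
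\end{description}
Condition [B1] contains the case $q=2$ of [B2], and it implies $\nu/\lambda\to^P1$.

\subsection{The estimator}

Let $Z_j=h_j^{-1}(\Delta_jY)^{\otimes2}$, where $\Delta_jY=Y_{t_j}-Y_{t_{j-1}}$, and let $\rho_j(\theta)=Z_j-S_{t_{j-1}}(\theta)$. The Gaussian quasi log likelihood
\[
\bbH_n(\theta)=-\frac12\sum_j\big\{\log\det S_{t_{j-1}}(\theta)+S_{t_{j-1}}(\theta)^{-1}[Z_j]\big\}
\]
has the score $\sum_jW_{t_{j-1}}(\theta)[\rho_j(\theta)]$. We modify its weights.

Take integers $K=K_n\le\sqrt n$ with $K\to\infty$ and $K/\sqrt n\to0$. Let $B_k=[(k-1)/K,k/K)$. Given a process $V$, define a step process $\widehat V$ whose value on $B_k$ is the arithmetic mean of those $V_{t_{j-1}}$ for which $t_{j-1}\in B_{k-1}$. The value is $0$ if $k=1$ or if there is no such $j$. Put
\begin{gather*}
G_n(\theta)=\frac1\lambda\sum_j\widehat W_{t_{j-1}}(\theta)[\rho_j(\theta)],\qquad
\Gamma_n(\theta)=\sfN_n\big(W(\theta)[\partial_\theta S(\theta)]\big),\\
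R_n(t,\theta)=\frac1\lambda\sum_{j:\,t_{j-1}\le t}\rho_j(\theta).
\end{gather*}
Let $\bar\theta_n$ be a measurable minimizer of $|R_n(\cdot,\theta)|_2$ on $\overline\Theta$, and set
\[
\hat\theta_n=\bar\theta_n+\Gamma_n(\bar\theta_n)^{-1}G_n(\bar\theta_n).
\]
If the right-hand side is undefined or lies outside $\overline\Theta$, set $\hat\theta_n=\bar\theta_n$. The factor $\lambda$ cancels, so $\hat\theta_n$ is a function of the data. Let $\zeta$ be a standard Gaussian vector independent of $\calf$.

\begin{theorem}\label{main}
Suppose that $[A1]$, $[A2]$ and $[B1]$ hold.
\begin{description}
\item[(i)] $\Gamma_n(\bar\theta_n)\to^P\Gamma$, and $\sqrt\lambda(\hat\theta_n-\theta^*)\to\Gamma^{-1/2}\zeta$ $\calf$-stably in law.
\item[(ii)] Assume also $[B2]$, and let $\Omega_A=\{\sup_t\kappa(X_t)+|b|_2^2+\chi^{-1}\le A\}$. Then, for all $A,L>0$,
\[
P\big[\sqrt n\,|\hat\theta_n-\theta^*|\ge r,\ \Omega_A\big]\le Cr^{-L}\qquad(n\ge1,\ r>0).
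\]
The constant $C$ depends only on $A$, $L$, $\Theta$, the dimensions and the constants in $[B2]$. In particular, all moments converge in {\rm(i)} after restriction to $\Omega_A$.
\end{description}
\end{theorem}

\subsection{Proof of Theorem \ref{main}}

We first localize. Replace $X_t$ by a fixed state with $\kappa\le A$ whenever $\kappa(X_t)>A$, and put $b_t=0$ after $\int_0^t|b_s|^2ds$ has reached $A$. This does not change the data on $\Omega_A$, and $P[\Omega_A]\to1$ as $A\to\infty$. So we assume that $\kappa(X_t)\le A$ and $|b|_2^2\le A$ everywhere, and use [A2] only on $\Omega_A$.

An estimate involving $q$ below holds for $q=2$ under [B1] and for every $q\ge2$ under [B2]. For example, $\|\nu/\lambda-1\|_q\le Cn^{-1/2}$. By independence, these conditions can be applied to bounded $\calf$-measurable processes, entry by entry.

\begin{lemma}\label{quad}
Let $f_n$ and $f$ be uniformly bounded measurable processes on $(\Omega,\calf)$ such that $|f_n-f|_2\to0$ a.s. Then, in $L^2(P)$,
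\[
\cale_n(f_n)\to0,\qquad\sqrt n\,(\sfM_n-\sfN_n)f_n\to0,\qquad\frac1\lambda\sum_j|\bar f_j-f(t_{j-1})|\to0 .
\]
\end{lemma}
\begin{proof}
The first assertion is immediate from [B1]. For the others we may fix the paths, by [B1] and dominated convergence. If $g$ is Lipschitz, then $\lambda^{-1}\sum_j|\bar g_j-g(t_{j-1})|\le\mathrm{Lip}(g)/n$. Apply [B1] to $f_n-g$ and to $|f-g|$. The upper limits of the two norms in question are then at most $C|f-g|_2$, which is arbitrarily small.
\end{proof}

Let $V$ be a bounded progressively measurable process. Let $V^K$ equal $K\int_{B_{k-1}}V\,dt$ on $B_k$ for $k\ge2$, and $0$ on $B_1$. It does not depend on the clock. The map $V\mapsto V^K$ is a contraction of $L^2(dt)$, so approximation by continuous functions gives $|V^K-V|_2\to0$.

Denote by $e_k$ the value of $|\widehat V-V^K|$ on $B_k$. For $B=B_{k-1}$, the value of $\widehat V$ on $B_k$ multiplied by $\sfN_n1_B$ equals $\sfN_n(V1_B)$. Therefore
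\begin{equation}\label{ek}
e_k\le CK\big(\cale_n(1_B)+\cale_n(V1_B)\big),\qquad\|e_k\|_q\le C(K/n)^{1/2}.
\end{equation}
Since $\|\sfN_n1_{B_k}\|_2\le C/K$, Lemma \ref{quad} gives
\begin{equation}\label{weights}
E\big[\sfN_n|\widehat V-V|\big]\le\sum_k\|e_k\|_2\|\sfN_n1_{B_k}\|_2+E\big[\sfN_n|V^K-V|\big]\to0 .
\end{equation}

\begin{lemma}\label{clt}
Let $V=(V^a)$ be a finite family of bounded progressively measurable symmetric matrices, and let $U_n(V)=\lambda^{-1/2}\sum_j\widehat V_{t_{j-1}}[\rho_j(\theta^*)]$. Then $U_n(V)$ converges $\calf$-stably to a centered mixed normal vector with conditional covariance $2\int_0^1\Tr(V^a_tS_tV^{a'}_tS_t)\,dt$. Under $[B2]$, it is bounded in every $L^q$. Moreover,
\begin{equation}\label{Rn}
\sup_t\|R_n(t,\theta^*)\|_q\le Cn^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $y_j=\int_{I_j}\sigma_tdw_t$ and $\beta_j=\int_{I_j}b_tdt$. Write $U_n(V)=U^{(1)}+U^{(2)}+U^{(3)}$ according to
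\[
\rho_j(\theta^*)=(\bar S_j-S_{t_{j-1}})+(Z_j-h_j^{-1}y_j^{\otimes2})+(h_j^{-1}y_j^{\otimes2}-\bar S_j).
\]

(a) {\it Discretization.} At most $K$ of the intervals $I_j$ meet more than one block. Hence
\[
\big|U^{(1)}-\sqrt\lambda\,(\sfM_n-\sfN_n)(V^K[S])\big|\le\frac{CK}{\sqrt n}+\sqrt\lambda\sum_ke_k\,\cale_n(S1_{B_k}).
\]
By (\ref{ek}), the $L^{q/2}$ norm of the last term is at most
\[
C\sqrt n\,K(K/n)^{1/2}(nK)^{-1/2}=CK/\sqrt n .
\]
Lemma \ref{quad} with $f_n=V^K[S]$ now gives $U^{(1)}\to^P0$. Under [B2], $U^{(1)}$ is bounded in every $L^q$.

(b) {\it Drift.} We have $\sum_j|\beta_j|^2/h_j\le|b|_2^2$. Thus $U^{(2)}=2T_n(b)+O(n^{-1/2})$, where
\[
T_n(b)=\frac1{\sqrt\lambda}\sum_jh_j^{-1}\widehat V_{t_{j-1}}[\beta_jy_j^\star],\qquad
|T_n(b)|\le C|b|_2\Big(\frac1\lambda\sum_j\frac{|y_j|^2}{h_j}\Big)^{1/2}.
\]
Given the clock, the variables $|y_j|^2/h_j$ have bounded moments, so the last factor is bounded in $L^q$. The map $T_n$ is linear in the path $b$. If $b$ is bounded and deterministic, then given the clock $T_n(b)$ is a martingale sum with variance at most $C|b|_\infty^2/\lambda$. Hence $T_n(b)\to^P0$ when $b$ is a finite combination of Haar functions with random coefficients. The displayed bound extends this to the actual drift. So $U^{(2)}$ is bounded in $L^q$ and tends to $0$ in probability.

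(c) {\it Martingale.} Given the clock, $\widehat V_{t_{j-1}}$ is bounded and $\calf_{t_{j-1}}$-measurable. By Burkholder's inequality, $E|U^{(3)}|^q\le CE[(\nu/\lambda)^{q/2}]\le C$.

Let $\ep\in(0,1)$. Choose adapted step processes $V'$ and $\sigma'$ on a deterministic partition, with the same bounds as $V$ and $\sigma$, such that $E\int_0^1(|V-V'|^2+|\sigma-\sigma'|^4)dt<\ep$. Define $U'$ like $U^{(3)}$, with $V'$ and $\sigma'$ in place of $\widehat V$ and $\sigma$. Orthogonality of martingale differences and the Burkholder and Schwarz inequalities give
\[
E|U^{(3)}-U'|^2\le CE\big[\sfN_n|\widehat V-V'|^2\big]+C\big(E\big[\sfM_n|\sigma-\sigma'|^4\big]\big)^{1/2}.
\]
The upper limit is at most $C\sqrt\ep$, by (\ref{weights}) and Lemma \ref{quad}.

Let $z_j=h_j^{-1/2}\Delta_jw$. Up to a bounded number of negligible terms,
\[
U'=\sum_J(\sigma_J'^{\star}V'_J\sigma'_J)[\Xi_{n,J}],\qquad\Xi_{n,J}=\lambda^{-1/2}\sum_{j:\,I_j\subset J}(z_j^{\otimes2}-I),
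\]
where $J$ runs over the partition. Given the clock, the $z_j$ are independent standard Gaussian vectors, and $z_j^{\otimes2}-I$ is uncorrelated with $\Delta_jw$. Since $\sfN_n1_J\to^P|J|$ for every interval $J$, the mesh tends to $0$ in probability. By the central limit theorem, the $\Xi_{n,J}$ converge, jointly with the finite-dimensional marginals of $w$, to independent Gaussian matrices that are independent of $w$. This convergence is $\calf$-stable. Indeed, $\Xi_{n,J}$ depends only on $w$ and the clock, so a bounded $\calf$-measurable test variable may be replaced by its conditional expectation given $w$. The limit of $U'$ has the asserted form with $(V',\sigma')$ in place of $(V,\sigma)$. Now let $\ep\to0$.

For (\ref{Rn}), use the weights $1_{\{t_{j-1}\le t\}}$. The moment bounds in (b) and (c) are unchanged, and the discretization part of $R_n(t,\theta^*)$ is $(\sfM_n-\sfN_n)(S1_{[0,t]})+O(1/n)$.
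\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let
\[
\eta_n=\sup_\theta\bigg(\int_0^1\cale_n\big(1_{[0,t]}\partial_\theta S(\theta)\big)^2dt\bigg)^{1/2}+\sup_\theta|\Gamma_n(\theta)-\Gamma(\theta)|.
\]
For fixed $\theta$, the two quantities are $O(n^{-1/2})$ in $L^q$. They are Lipschitz in $\theta$ with constant $C(1+\nu/\lambda)$. A finite net in $\Theta$ therefore gives
\begin{equation}\label{eta}
P[\eta_n>\ep]\le C_{\ep,q}\,n^{-q/2}\qquad(\ep>0).
\end{equation}
Since $\Theta$ is convex, $|R_n(\cdot,\theta)-R_n(\cdot,\theta^*)|_2\ge(\chi-\eta_n)|\theta-\theta^*|$. Hence
\begin{equation}\label{init}
(\chi-\eta_n)|\bar\theta_n-\theta^*|\le2|R_n(\cdot,\theta^*)|_2 .
\end{equation}
On $\Omega_A$, (\ref{Rn}) now gives $\bar\theta_n-\theta^*=O_P(n^{-1/2})$ and $\Gamma_n(\bar\theta_n)\to^P\Gamma$.

The first two derivatives of $G_n$ are bounded by $CQ_n$, where $Q_n=\lambda^{-1}\sum_j(1+|Z_j|)$ is bounded in $L^q$. By Lemma \ref{clt} and (\ref{weights}),
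\[
\partial_\theta G_n(\theta^*)=\lambda^{-1/2}U_n(\partial_\theta W)-\sfN_n\big(\widehat W[\partial_\theta S]\big)\to^P-\Gamma .
\]
Since $\sqrt\lambda\,G_n(\theta^*)=U_n(W)$, Taylor's formula yields
\begin{equation}\label{linear}
\sqrt\lambda(\hat\theta_n-\theta^*)=\Gamma^{-1}U_n(W)+o_P(1)
\end{equation}
on $\Omega_A$. For $V=W$, the covariance in Lemma \ref{clt} is $\Gamma$. This proves (i).

For (ii), take $\ep>0$ small in terms of $A$. On $\Omega_A\cap\{\eta_n\le\ep,\ |\bar\theta_n-\theta^*|\le\ep\}$, we have $|\Gamma_n(\bar\theta_n)^{-1}|\le C$, and so
\[
\sqrt n\,|\hat\theta_n-\theta^*|\le C|U_n(W)|+C(1+Q_n)\sqrt n\,|R_n(\cdot,\theta^*)|_2 .
\]
The right-hand side is bounded in every $L^q$, by constants of the stated kind. The rest of $\Omega_A$ has probability at most $Cn^{-L/2}$ by (\ref{Rn}), (\ref{eta}) and (\ref{init}). This suffices, because only $r\le\sqrt n\operatorname{diam}\Theta$ has to be considered.
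\end{proof}

\subsection{Efficiency and the quasi Bayesian estimator}

An environment independent of $w$ becomes a deterministic path after conditioning. We compare $\hat\theta_n$ with estimators that may use the whole of this path.

\begin{theorem}\label{eff}
Suppose that $X$ is deterministic, $b=0$, $Y_0=0$, and that $[A1]$, $[A2]$ and $[B1]$ hold with $\lambda=n$. Let $\ell_n$ be the exact log likelihood of $(t_j,Y_{t_j})_j$ when the path $X$ is known. Then, for every $u\in\bbR^{\sf p}$,
\[
\ell_n(\theta^*+u/\sqrt n)-\ell_n(\theta^*)=u^\star\Gamma\sqrt n(\hat\theta_n-\theta^*)-\tfrac12u^\star\Gamma u+o_P(1).
\]
Thus this experiment is locally asymptotically normal at $\theta^*$, and $\hat\theta_n$ is regular and efficient in the sense of H\'ajek's convolution theorem.
\end{theorem}
\begin{proof}
The contribution of $Y_{t_0}$ is $O_P(n^{-1/2})$. Apart from it and a constant, $\ell_n$ is $\bbH_n$ with $\bar S_j(\theta)$ in place of $S_{t_{j-1}}(\theta)$. Its score is $\sum_j\widetilde W_j[Z_j-\bar S_j]$, where $\widetilde W_j=\frac12\bar S_j^{-1}(\partial_\theta\bar S_j)\bar S_j^{-1}$. By Lemma \ref{quad} and (\ref{weights}), $n^{-1}\sum_j|\widetilde W_j-\widehat W_{t_{j-1}}|^2\to^P0$. Given the clock, these weights are deterministic, and the $Z_j-\bar S_j$ are independent and centered with bounded variances. So $n^{-1/2}\partial_\theta\ell_n(\theta^*)$ differs by $o_P(1)$ from $U^{(3)}$ for $V=W$, and hence from $U_n(W)$. In the same way, $-n^{-1}\partial_\theta^2\ell_n(\theta^*)\to^P\Gamma$. The third derivative is at most $CnQ_n$. Taylor's formula and (\ref{linear}) give the expansion, and Le Cam's third lemma gives regularity.
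\end{proof}

We claim no lower bound when $X$ depends on $w$. In that generality, a component of $X$ could record the quadratic variation of $Y$ and reveal $\theta^*$.

The next result shows that a linear correction of $\bbH_n$ restores both quasi likelihood estimators. Let $\bbH_n^c(\theta)=\bbH_n(\theta)-\theta\cdot\partial_\theta\bbH_n(\hat\theta_n)$. The quasi Bayesian estimator $\tilde\theta_n$ is the mean of the density proportional to $\exp(\bbH_n^c)\varpi$, where $\varpi$ is continuous and positive on $\overline\Theta$.

\begin{corollary}
Under $[A1]$, $[A2]$ and $[B1]$, $\hat\theta_n$ is the unique maximizer of $\bbH_n^c$ with probability tending to one, and $\sqrt\lambda(\tilde\theta_n-\hat\theta_n)\to^P0$.
\end{corollary}
\begin{proof}
Localize as before. The last assertion of Lemma \ref{quad} and the moment bounds in Steps (b) and (c) give $\lambda^{-1}\sum_jV_{t_{j-1}}[\rho_j(\theta^*)]\to^P0$ for bounded progressive $V$. Also $|\partial_\theta^3\bbH_n|\le C\lambda Q_n$. Hence $\lambda^{-1}\bbH_n$ converges in probability in $C^2(\overline\Theta)$ to
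\[
-\frac12\int_0^1\big\{\log\det S_t(\theta)+S_t(\theta)^{-1}[S_t]\big\}dt .
\]
This function has its unique maximum at $\theta^*$, with Hessian $-\Gamma$. So $\lambda^{-1}\bbH_n^c$ has the same limit, and its gradient vanishes at $\hat\theta_n$. Consequently, for some random $c>0$, we have $\bbH^c_n(\theta)-\bbH_n^c(\hat\theta_n)\le-c\lambda|\theta-\hat\theta_n|^2$ on $\overline\Theta$ with probability tending to one. At $\theta=\hat\theta_n+u/\sqrt\lambda$, the left-hand side tends to $-\frac12u^\star\Gamma u$, locally uniformly in $u$. Dominated convergence along subsequences completes the proof.
\end{proof}

\section{Renewal clocks and Cram\'er's condition}\label{sec3}

Let $\tau,\tau_1,\tau_2,\dots$ be independent and identically distributed positive variables with mean one and finite moments of all orders. Let $T_0$ be independent of them, with density $P[\tau>s]$ on $\bbR_+$. Then $T_j=T_0+\tau_1+\dots+\tau_j$ is a stationary renewal process of intensity one. The \emph{renewal clock} consists of the points $t_j=T_j/n$ that lie in $[0,1]$, with $\lambda=n$.

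For the negative statement it is enough to consider the scalar model
\begin{equation}\label{scale}
Y_t=\int_0^te^{(\theta+X_s)/2}dw_s,\qquad\theta\in\Theta\subset\bbR .
\end{equation}
It satisfies [A1] and [A2], with $\Gamma=1/2$, for every bounded path $X$.

\begin{theorem}\label{dich}
\begin{description}
\item[(i)] If $\tau$ satisfies {\rm(\ref{cramer})}, then the renewal clock satisfies $[B1]$ and $[B2]$. Hence Theorem \ref{main} holds for every progressively measurable environment satisfying $[A1]$ and $[A2]$, and Theorem \ref{eff} applies to every such deterministic environment.
\item[(ii)] Suppose that the clock is a renewal clock violating {\rm(\ref{cramer})}, or that it is deterministic. Let $\check\theta_n$ be any Borel functions of the data, and let $a_n>0$ tend to $0$. Then, in the model {\rm(\ref{scale})}, the set of $(\theta,X)$ at which $\check\theta_n-\theta=O_P(a_n)$ is meager in $\Theta\times C[0,1]$.
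\end{description}
\end{theorem}

Part (i) rests on the following inequality, which says that a renewal sum integrates measurable functions as accurately as a Monte Carlo sum. Write $\varphi(\xi)=E[e^{i\xi\tau}]$. For a function $g(t,s)$, let $|g|_q^q=\int E|g(t,\tau)|^qdt$; the same notation is used for functions of $t$ alone.

\begin{lemma}\label{renewal}
Assume {\rm(\ref{cramer})}. Let $g(t,s)$ be a bounded Borel function that vanishes for $t$ outside an interval of length $T$ in $\bbR_+$. Put $\Sigma=\sum_{j\ge1}g(T_{j-1},\tau_j)-\int E[g(t,\tau)]dt$. Then
\[
\|\Sigma\|_2\le C|g|_2,\qquad\|\Sigma\|_q\le C_q|g|_\infty(1+T)^{1/2}\quad(q\ge2),
\]
with constants depending only on $q$ and the law of $\tau$.
\end{lemma}
\begin{proof}
(a) The characteristic function of $T_0$ is $\varphi_0(\xi)=(\varphi(\xi)-1)/(i\xi)$. We claim that $m=(1-\varphi_0)/(\varphi-1)$ is a Fourier multiplier on $L^q(\bbR)$ for $2\le q<\infty$.

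If $|\varphi|$ equals $1$ at a nonzero point, then $|\varphi|$ is periodic. So (\ref{cramer}) implies that $|\varphi|<1$ off the origin, that $c=\sup_{|\xi|\ge1}|\varphi(\xi)|<1$, and that $\varphi_0$ has no zero. Take $\varrho\in C_c^\infty(\bbR)$ with $0\le\varrho\le1$ and $\varrho=1$ on $[-1,1]$. Then
\[
m=-\frac{\varphi_0-1}{i\xi}\cdot\frac{\varrho}{\varphi_0}-(1-\varphi_0)\sum_{k\ge0}(1-\varrho)\varphi^k .
\]
The function $(\varphi_0-1)/(i\xi)$ is the Fourier transform of the integrable function $P[T_0>s]1_{\{s>0\}}$. By Wiener's lemma, the reciprocal of a nonvanishing Fourier transform of an $L^1$ function agrees on any compact set with another such transform. So the first term is the transform of an $L^1$ function. Each $(1-\varrho)\varphi^k$ is bounded by $c^k$, and is the transform of a measure whose total variation is bounded uniformly in $k$. By the Riesz--Thorin theorem, its multiplier norm on $L^q$ is at most $Cc^{2k/q}$. The claim follows.

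(b) By stationarity, we may take the interval to be $[0,T]$. Let $f(t)=E[g(t,\tau)]$, so that $|f|_q\le|g|_q$. Applying the multiplier $m$ to $f$, we obtain a Borel function $u$ with $|u|_q\le C_q|g|_q$ and
\[
E[u(t+\tau)]-u(t)=f(t)-E\int_t^{t+\tau}f\qquad\text{for a.e. }t .
\]
Put
\[
D(t,s)=g(t,s)-\int_t^{t+s}f-u(t+s)+u(t),\qquad D_j=D(T_{j-1},\tau_j)1_{\{T_{j-1}\le T\}}.
\]
Each $T_j$ has a density, so the $D_j$ are martingale differences. Since the renewal process has intensity one and $E[\tau^q]<\infty$,
\begin{equation}\label{Dq}
E\sum_j|D_j|^q\le|D|_q^q\le C_q|g|_q^q .
\end{equation}
With $N=\min\{j\ge0:T_j>T\}$, telescoping gives
\[
\Sigma=\sum_{j=1}^ND_j+u(T_N)-u(T_0)-\int_0^{T_0}f .
\]
Both $T_0$ and $T_N-T$ have the density $P[\tau>s]\le1$. So the $L^q$ norms of $u(T_0)$ and $u(T_N)$ are at most $|u|_q$. The last integral is bounded by $T_0^{1/2}|g|_2$. As $|g|_q\le T^{1/q}|g|_\infty$, these three terms satisfy both asserted bounds.

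For the martingale, the $L^2$ bound is (\ref{Dq}) with $q=2$. The number of renewals in a unit interval has all moments, so $\|N\|_q\le C_q(1+T)$. The Burkholder and H\"older inequalities and (\ref{Dq}) give
\[
\Big\|\sum_jD_j\Big\|_q\le C\big\|N^{\frac12-\frac1{2q}}\big\|_{2q}\Big(E\sum_j|D_j|^{2q}\Big)^{\frac1{2q}}\le C|g|_\infty(1+T)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{dich}]
(i) Let $f$ vanish outside an interval $B\subset[0,1]$. Apply Lemma \ref{renewal} with $T=n|B|$ to
\[
g(t,s)=f(t/n)\qquad\text{and}\qquad g(t,s)=1_B(t/n)\int_0^1f\big((t+vs)/n\big)dv .
\]
In both cases $|g|_2\le\sqrt n|f|_2$ and $|g|_\infty\le|f|_\infty$, and $\int E[g(t,\tau)]dt$ differs from $n\int f$ by at most $|f|_\infty$. The sums differ from $n\sfN_nf$ and $n\sfM_nf$, respectively, by at most two terms. Division by $n$ gives [B1] and [B2].

(ii) Let $g\ge0$ be continuous and $2\pi$-periodic, with mean one, and zero on $[-3\pi/4,3\pi/4]$. We first show that for each fixed $n$ there are $\omega_k\to\infty$ with
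\begin{equation}\label{reson}
\liminf_{k\to\infty}P\big[g(\omega_kt_j)=0\text{ for all }j\le\nu\big]\ge3/4 .
\end{equation}
For a deterministic clock, Dirichlet's approximation theorem gives $\omega_k\to\infty$ with $e^{i\omega_kt_j}\to1$ for every $j$.

For a renewal clock, take $\xi_k\to\infty$ with $|\varphi(\xi_k)|\to1$, and let $c_k=\arg\varphi(\xi_k)$. Then $E|e^{i\xi_k\tau}-e^{ic_k}|^2=2(1-|\varphi(\xi_k)|)$. Choose integers $L_k\to\infty$ with $L_k^2(1-|\varphi(\xi_k)|)\to0$, and then integers $1\le l_k\le L_k$ with $|e^{il_kc_k}-1|\le2\pi/L_k$. It follows that $e^{il_k\xi_k\tau}\to^P1$. Put $\omega_k=nl_k\xi_k$. Since $\nu$ is finite, $\max_{j\le\nu}|e^{i\omega_k(t_j-t_0)}-1|\to^P0$. Since $T_0$ has a density, $\omega_kT_0/n$ is asymptotically uniform modulo $2\pi$. This proves (\ref{reson}).

The set in the statement is contained in $\bigcup_NF_N$, where
\[
F_N=\big\{(\theta,X):\ P_{\theta,X}\big[|\check\theta_n-\theta|\le\sqrt{a_n}\big]\ge3/4\ \text{ for all }n\ge N\big\}.
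\]
Given the clock, the increments of $Y$ over $[0,t_0)$ and the $I_j$ are independent centered Gaussian variables, whose variances are the integrals of $e^{\theta+X}$ over these intervals. So the data can be realized as a jointly Borel function of $(\theta,X)$, the clock and a standard Gaussian sequence. Hence $F_N$ is a Borel set.

Suppose that some $F_N$ is not meager. By the Baire property, it is comeager in an open ball $O$. Let $O'$ be the concentric ball of half the radius. Consider the vectors
\[
v_k=\Big(-\delta,\ \log\big\{1+(e^\delta-1)g(\omega_k\,\cdot)\big\}\Big)\in\bbR\times C[0,1].
\]
Fix $\delta>0$ so small that $O'+v_k\subset O$, whatever the $\omega_k$ are. Next fix $n\ge N$ with $2\sqrt{a_n}<\delta$, and take $\omega_k$ as in (\ref{reson}). By Baire's theorem, there is a point $z=(\theta,X)\in O'\cap F_N$ such that $z+v_k\in F_N$ for all $k$.

The events $\{|\check\theta_n-\theta|\le\sqrt{a_n}\}$ and $\{|\check\theta_n-\theta+\delta|\le\sqrt{a_n}\}$ are disjoint. So the laws of the data under $z$ and $z+v_k$ have total variation distance at least $1/2$. On the other hand, the sampled values of the two environments coincide on the event in (\ref{reson}). Moreover, for every interval $I$,
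\[
\int_Ie^{\theta+X_t}\,e^{-\delta}\big\{1+(e^\delta-1)g(\omega_kt)\big\}dt\to\int_Ie^{\theta+X_t}dt\qquad(k\to\infty),
\]
because $g$ has mean one. Given the clock, the law of the increments of $Y$ therefore converges in total variation. The upper limit of the distance between the laws of the data is thus at most $1/4$, a contradiction.
\end{proof}

\begin{remark}
Every law with an absolutely continuous component satisfies (\ref{cramer}), and no discrete law does. On the grid $t_j=j/n$, take $\omega_k=2\pi n$ above. Then $(\theta,0)$ and $(\theta,0)+v_k$ generate exactly the same law, and the $H$-H\"older norm of the second path is $O(\delta n^H)$. So on this grid no estimator has error $o_P(n^{-H})$ uniformly over an $H$-H\"older ball. A H\"older condition alone cannot give a uniform root-$n$ rate there unless $H\ge1/2$.
\end{remark}

\section{Equidistant clocks}\label{sec4}

\subsection{A random mesh}

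Equal spacings are not themselves the obstacle. It is enough to draw the mesh and the phase once.

\begin{theorem}
Let $\lambda$ and $U$ be independent and uniform on $[n,2n]$ and $[0,1]$, and let the clock consist of the points $(j+U)/\lambda$ in $[0,1]$. Then $[B1]$ holds. Hence Theorem \ref{main} {\rm(i)} holds under $[A1]$ and $[A2]$.
\end{theorem}
\begin{proof}
Extend $f$ by zero, and let $\mathfrak f(y)=\int e^{-2\pi iyt}f(t)dt$. Up to errors $O(|f|_\infty/n)$, we have $\sfM_nf=\int f$ and $\sfN_nf=\lambda^{-1}\sum_{j\in\mathbb Z}f((j+U)/\lambda)$. The last sum is a periodic function of $U$ with Fourier coefficients $\mathfrak f(k\lambda)$. Its mean square distance from $\int f$ is therefore
\[
\frac1n\int_n^{2n}\sum_{k\ne0}|\mathfrak f(k\lambda)|^2d\lambda
=\frac1n\int_\bbR|\mathfrak f(y)|^2\sum_{k\ge1:\ n\le|y|/k\le2n}\frac1k\ dy\le\frac2n|f|_2^2 .\qedhere
\]
\end{proof}

\subsection{An example: fractional environment}

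A random environment can provide the averaging that a deterministic clock lacks. Let $X$ be a continuous adapted process with the law of a standard fractional Brownian motion of index $H\in(0,1/2)$. Its dependence on $w$ is unrestricted unless stated otherwise.

\begin{proposition}
\begin{description}
\item[(i)] Let $t_j=j/n$, $\lambda=n$ and $K_n=o(n^H)$; a sequence of order $\log n$ works for every $H$. Suppose that $\partial_\theta^iS$ is continuous in $(x,\theta)$ for $i\le3$, that $S(\cdot,\theta^*)\in C^2(\bbR)$, and that $[A1]$ and $[A2]$ hold. Then the conclusion of Theorem \ref{main} {\rm(i)} holds.
\item[(ii)] In the model {\rm(\ref{scale})}, let $X$ be independent of $w$ and let $H<1/4$. Use a renewal clock satisfying {\rm(\ref{cramer})}, or the grid $j/n$ with the convention $\tau=1$. Then the maximizer $\theta_n^G$ of $\bbH_n$ satisfies
\[
n^{2H}(\theta^G_n-\theta^*)\to^P\frac{E[\tau^{2H}]}{4H+2}.
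\]
\end{description}
\end{proposition}
\begin{proof}
(i) We use a simple form of the quadrature estimates in Altmeyer \cite{Al} and Butkovsky et al.\ \cite{BDG}. Let $F$ have bounded first and second derivatives, and put $d_j=\overline{F(X)}_j-F(X_{t_{j-1}})$. Then $\|d_j\|_2\le Cn^{-H}$.

To bound covariances, represent $X$ by the Mandelbrot--van Ness integral, and let $E_s$ denote conditioning on the driving Wiener process up to time $s$. For $t>s$, $X_t$ is conditionally Gaussian with variance $c(t-s)^{2H}$. The $t$-derivative of its conditional mean has $L^2$ norm $c'(t-s)^{H-1}$. So $\|\partial_tE_sF(X_t)\|_2\le C(t-s)^{H-1}$, and $\|E_{t_i}d_j\|_2\le Cn^{-H}(j-i)^{H-1}$ for $i<j$. Summing the resulting bounds on $E[d_id_j]$, we get
\begin{equation}\label{frac}
E\Big|\sum_{j\in J}d_j\Big|^2\le Cn^{-H}\,\#J\qquad(J\subset\{1,\dots,n\}).
\end{equation}

Localize $b$ as before, and localize $\sigma$ by composing it with a smooth compactly supported function of $x$ that is the identity on $[-A,A]$. Then (\ref{frac}) applies to the entries of $S(\cdot,\theta^*)$. It gives $E|U^{(1)}|\le C(Kn^{-H})^{1/2}\to0$, and also (\ref{Rn}) for $q=2$. All other uses of [B1] in the proof of Theorem \ref{main} (i) concern convergence without a rate. They remain valid because $\sfM_nf=\int f$ on this grid, and because $\widehat V-V\to0$ uniformly off $B_1$ for continuous $V$, while Riemann sums of piecewise continuous paths converge.

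(ii) Let $A_j=h_j^{-1}\int_{I_j}\exp(X_t-X_{t_{j-1}})dt$. The unconstrained maximizer satisfies $\exp(\theta_n^G-\theta^*)=\nu^{-1}\sum_jz_j^2A_j$, where the $z_j$ are independent standard Gaussian variables, independent of $X$ and the clock. Since $X$ is uniformly continuous and the mesh tends to zero, this equals
\[
1+O_P(n^{-1/2})+\frac n\nu(\sfM_n-\sfN_n)X+\frac{1+o_P(1)}{2\nu}\sum_j\frac1{h_j}\int_{I_j}(X_t-X_{t_{j-1}})^2dt .
\]
The third term is $o_P(n^{-1/2})$, by Lemma \ref{quad} applied to each path or by (\ref{frac}). By self-similarity, the last summands multiplied by $n^{2H}$ can be realized as a stationary sequence not depending on $n$. It is square integrable, with mean $E[\tau^{2H}]/(2H+1)$. Its covariances tend to zero, because distant increments of $X$ are jointly Gaussian and asymptotically uncorrelated. The ergodic theorem gives the limit. In particular, the unconstrained maximizer lies in $\Theta$ with probability tending to one.
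\end{proof}

\section{Ergodic environment with a Poisson clock}\label{sec5}

We turn to the long horizon, where the slowly mixing component in \cite{Y18} is observed continuously. Consider
\[
dY_t=b(X_t,\alpha^*)dt+\sigma(X_t,\theta^*)dw_t\qquad(t\ge0),
\]
with $X$ progressively measurable and $\sigma$ as in Section \ref{sec2}. The drift parameter $\alpha^*$ lies in a bounded convex domain $\mathcal A$, the function $b$ is measurable, and $b(x,\cdot)\in C^4(\overline{\mathcal A})$.
\begin{description}
\item[{[C1]}] $X$ is stationary and ergodic, and $\kappa(X_0)+\sup_\alpha\sum_{i=0}^4|\partial_\alpha^ib(X_0,\alpha)|$ has finite moments of all orders.
\item[{[C2]}] At the true parameter, $\Gamma_1=E[(\partial_\alpha b)^\star S^{-1}\partial_\alpha b\,(X_0)]$ and $\Gamma_2=E[W[\partial_\theta S](X_0)]$ are positive definite. Moreover, $P[b(X_0,\alpha)\ne b(X_0,\alpha^*)]>0$ for $\alpha\in\overline{\mathcal A}\setminus\{\alpha^*\}$, and $P[S(X_0,\theta)\ne S(X_0,\theta^*)]>0$ for $\theta\in\overline\Theta\setminus\{\theta^*\}$.
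\end{description}
We observe $(t_j,X_{t_j},Y_{t_j})_{0\le j\le n}$, where $t_j=h(\tau_1+\dots+\tau_j)$. The $\tau_j$ are independent standard exponential variables, independent of $\calf$, and $h=h_n$ is known. In this section, $f_j$ stands for $f(X_{t_j})$. Let
\[
\psi(s)=e^s\int_s^\infty v^{-1}e^{-v}dv .
\]
This function is decreasing and has a logarithmic singularity at $0$, so $\psi(\tau_j)$ has all moments. Define the residuals
\begin{align*}
r^1_j(\alpha)&=\Delta_jY-h\,b_j(\alpha),\\
r^2_j(\alpha,\theta)&=Z_j-S_{j-1}(\theta)-\psi(\tau_j)\big\{S_j(\theta)-S_{j-1}(\theta)+\Delta_jY\,b_j(\alpha)^\star+b_j(\alpha)\Delta_jY^\star\big\}.
\end{align*}
The residual $r_j^1$ uses the mean spacing and the right end point. With $\vartheta=(\alpha,\theta)$, let $G=(G^1,G^2)$, where
\[
G^1(\vartheta)=\frac1{nh}\sum_{j=1}^n\partial_\alpha b_{j-1}(\alpha)^\star S_{j-1}(\theta)^{-1}r_j^1(\alpha),\qquad
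G^2(\vartheta)=\frac1n\sum_{j=1}^nW_{j-1}(\theta)\big[r_j^2(\vartheta)\big].
\]
The initial estimator consists of a maximizer of $\sum_j\{b_{j-1}(\alpha)\cdot\Delta_jY-\frac h2|b_{j-1}(\alpha)|^2\}$ and a maximizer of $\bbH_n$. Let $(\hat\alpha_n,\hat\theta_n)$ be a measurably chosen zero of $G$ nearest to it, or the initial estimator itself if $G$ has no zero.

\begin{theorem}\label{ergodic}
Suppose that $[C1]$ and $[C2]$ hold, $h\to0$ and $nh\to\infty$. Then
\[
\big(\sqrt{nh}\,(\hat\alpha_n-\alpha^*),\ \sqrt n\,(\hat\theta_n-\theta^*)\big)\to^dN\big(0,\operatorname{diag}(\Gamma_1^{-1},\Gamma_2^{-1})\big).
\]
\end{theorem}

This covariance has the form of the efficiency bound for smooth ergodic diffusions in Gobet \cite{Go02}. Here $h$ may tend to zero arbitrarily slowly, and $X$ need not be Markovian, mixing or continuous.

\begin{proof}
(a) {\it Exact centering.} Let $\calg_j$ consist of the events that involve the clock only through $\tau_1,\dots,\tau_j$ and, for given values of these, belong to $\calf_{t_j}$. For a standard exponential $\tau$, Fubini's theorem gives
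\begin{equation}\label{pasta}
E\int_0^\tau g(s)ds=E[g(\tau)],\qquad E\Big[\frac1\tau\int_0^\tau g(s)ds\Big]=E[\psi(\tau)g(\tau)],
\end{equation}
whenever the right-hand sides converge absolutely. By the first identity, $hf_j-\int_{I_j}f(X_t)dt$ is a $(\calg_j)$-martingale difference if $f(X_0)\in L^2$. In particular, so is $r_j^1(\alpha^*)$.

By It\^o's formula, $Z_j-S_{j-1}$ is the sum of $\tau_j^{-1}\int_0^{\tau_j}g(s)ds$ and a stochastic integral that is centered given $\calg_{j-1}$ and $\tau_j$. Here, with $t=t_{j-1}+hs$,
\[
g(s)=S(X_t)-S_{j-1}+(Y_t-Y_{t_{j-1}})b(X_t)^\star+b(X_t)(Y_t-Y_{t_{j-1}})^\star .
\]
The variable $\tau_j$ is independent of the pair $(g,\calg_{j-1})$. So the second identity shows that $r_j^2(\vartheta^*)$ is also a martingale difference.

(b) {\it Approximations.} The differences $hf_j-\int_{I_j}f(X_t)dt$ are $O(h)$ in $L^2$. The ergodic theorem therefore gives
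\begin{equation}\label{lln}
n^{-1}\sum_jf_j\to^PE[f(X_0)]\qquad(f(X_0)\in L^2).
\end{equation}
If $f(X_0)\in L^q$, stationarity gives
\[
\|f(X_{t+s})-f(X_t)\|_q^q=E\int_0^1|f(X_{v+s})-f(X_v)|^qdv .
\]
This is bounded, and it tends to $0$ with $s$ because translations are continuous in $L^q(P\otimes dv)$. Condition on the clock and use Burkholder's inequality. Uniformly in $j$, and in every $L^q$, we get $f_j-f_{j-1}=o(1)$ for the coefficients and their derivatives, and
\begin{equation}\label{approx}
\begin{gathered}
\Delta_jY=\sigma_{j-1}\Delta_jw+o(\sqrt h),\qquad r_j^1(\alpha^*)=\sigma_{j-1}\Delta_jw+o(\sqrt h),\\
r_j^2(\vartheta^*)=Z_j-S_{j-1}+o(1)=\sigma_{j-1}(z_j^{\otimes2}-I)\sigma_{j-1}^\star+o(1),
\end{gathered}
\end{equation}
where $z_j=h_j^{-1/2}\Delta_jw$.

By (a), the differences between the residuals and their Gaussian leading terms are again martingale differences. Their contribution to $(\sqrt{nh}\,G^1,\sqrt n\,G^2)(\vartheta^*)$ thus tends to $0$ in $L^2$, however slowly the errors in (\ref{approx}) decay. The two leading terms are conditionally uncorrelated, and have bounded fourth moments after normalization. The martingale central limit theorem and (\ref{lln}) give
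\begin{equation}\label{Gclt}
(\sqrt{nh}\,G^1,\sqrt n\,G^2)(\vartheta^*)\to^dN\big(0,\operatorname{diag}(\Gamma_1,\Gamma_2)\big).
\end{equation}

(c) {\it The zero of $G$.} Let $a(x,\vartheta)$ be $C^1$ in $\vartheta$, and let $\sup_\vartheta(|a|+|\partial_\vartheta a|)(X_0,\vartheta)$ have all moments. The Burkholder and Sobolev inequalities give
\[
\sup_\vartheta\Big|\frac1{nh}\sum_ja_{j-1}(\vartheta)\,r_j^1(\alpha^*)\Big|=O_P\big((nh)^{-1/2}\big).
\]
Substitute $\Delta_jY=r_j^1(\alpha^*)+hb_j(\alpha^*)$ in $G^1$ and in the initial contrast for $\alpha$. All other terms are averages with bounded moments, and their limits follow from (b). We obtain
\[
\sup_\vartheta|\partial_\vartheta^2G|=O_P(1),\qquad\partial_\vartheta G(\vartheta^*)\to^P-\operatorname{diag}(\Gamma_1,\Gamma_2).
\]
Likewise, the two initial contrasts, divided by $nh$ and $n$, converge uniformly in probability to
\[
E\big[b(\alpha)\cdot b(\alpha^*)-\tfrac12|b(\alpha)|^2\big]\quad\text{and}\quad-\tfrac12E\big[\log\det S(\theta)+S(\theta)^{-1}[S(\theta^*)]\big],
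\]
with the functions evaluated at $X_0$. By [C2], the initial estimator is consistent.

Apply the contraction principle to $\vartheta\mapsto\vartheta+\operatorname{diag}(\Gamma_1,\Gamma_2)^{-1}G(\vartheta)$. With probability tending to one, $G$ has a zero at distance $O_P((nh)^{-1/2})$ from $\vartheta^*$. The distance of its other zeros from $\vartheta^*$ is bounded below in probability. So this zero is $(\hat\alpha_n,\hat\theta_n)$ with probability tending to one, and
\[
\hat\alpha_n-\alpha^*=\Gamma_1^{-1}G^1(\vartheta^*)+o_P\big((nh)^{-1/2}\big).
\]

(d) {\it The faster rate.} We have
\[
\partial_\alpha G^2(\vartheta^*)=-\frac2n\sum_j\psi(\tau_j)W_{j-1}\big[\Delta_jY\,\partial_\alpha b_j^\star\big].
\]
Replacing $\Delta_jY\,\partial_\alpha b_j^\star$ by $\sigma_{j-1}\Delta_jw\,\partial_\alpha b_{j-1}^\star$ costs $o_P(\sqrt h)$, and it leaves an average of martingale differences of size $\sqrt h$. So $\partial_\alpha G^2(\vartheta^*)=o_P(\sqrt h)$. Also $\sup_\vartheta|\partial_\alpha^2G^2|=O_P(\sqrt h)$. Hence
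\[
G^2(\hat\alpha_n,\theta^*)=G^2(\vartheta^*)+o_P(n^{-1/2}).
\]
Expanding $0=G^2(\hat\alpha_n,\hat\theta_n)$ in $\theta$, we get $\hat\theta_n-\theta^*=\Gamma_2^{-1}G^2(\vartheta^*)+o_P(n^{-1/2})$. The theorem follows from (\ref{Gclt}).
\end{proof}

\end{document}
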